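\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}\newcommand{\bN}{\bm{N}}\newcommand{\bO}{\bm{O}}
\newcommand{\bS}{\bm{S}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cZ}{\mathcal{Z}}\newcommand{\G}{\mathbb{G}}
\newcommand{\Pa}{\textnormal{Pa}}\newcommand{\Anc}{\textnormal{Anc}}
\newcommand{\Do}{\textnormal{do}}\newcommand{\one}{\mathbf{1}}

\title{Complete Identification of Causal Effects for a Mixture of DAGs}
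\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of directed acyclic graphs (DAGs) represents feedback and non-stationarity by letting hidden variables choose the graph of each sample. We determine which causal effects such a model identifies from any collection of observational and experimental distributions. We extend the hedge of a single DAG to the \textit{mixture hedge}, and prove that an effect is identifiable if and only if it is identifiable in every DAG of the mixture and no mixture hedge exists. The criterion covers discrete variables, any number of mixing variables with disjoint sets of children, and arbitrary confounding among the remaining variables. It implies that mixing never destroys identifiability from observational data, even inside a feedback loop, although the effect may have no do-calculus formula. With experiments, deciding identifiability is coNP-complete. For a mixture of $q$ trees we also find the exact worst-case size of the experiments required, which is logarithmic in $q$.
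\end{abstract}

\noindent\textbf{Keywords:} Causality, Identification, Mixture of DAGs, Cycles, Experiments

\section{The Problem}

We use causal models to predict the results of experiments that have not been run. For a \textit{directed acyclic graph} (DAG) with hidden variables, we know exactly when this is possible, both from observational data \citep{Tian02,Shpitser06,Huang06} and from other experiments \citep{Lee19,Kivva22}. These results presuppose that all samples share one acyclic graph. A process with feedback, or one whose structure drifts over time, need not satisfy that assumption.

\citet{Strobl19a,Strobl19b}, following \citet{Spirtes94}, describes such a process with a \textit{mixture of DAGs}. A hidden variable $T$, such as time, selects a DAG $\G^T$ over the observed variables $\bX$, and the union of the DAGs may contain cycles. As in \citet{Varici24}, an intervention on $\bZ\subseteq\bX$ removes the mechanisms of $\bZ$ from every DAG:
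\begin{equation}\nonumber
f(x_{\bX\setminus\bZ}\,|\,\Do(x_{\bZ}))=\sum_t f(t)\prod_{X_i\notin\bZ} f(x_i\,|\,\Pa_{\G^t}(X_i),t).
\end{equation}
We are given these distributions for some sets $\bZ$ and want the effect of another set $\bA$ on a set $\bY$.

Figure \ref{fig_loop} shows the difficulty. A clinic makes two treatment decisions $A_1$ and $A_2$, with outcomes $Y_1$ and $Y_2$ that share a hidden cause $U$. The first outcome guides the second decision, but the order differs between patients and is not recorded. The pooled graph contains the cycle $A_1\rightarrow Y_1\rightarrow A_2\rightarrow Y_2\rightarrow A_1$. To find the effect of $A_1$ on $Y_1$, we should adjust for $A_2$ and $Y_2$ in the patients on the right and should not adjust for them in the patients on the left. We cannot tell the two groups apart.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[semithick,>=latex,every node/.style={inner sep=2pt}]
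\node (a1) at (0,0) {$A_1$};\node (y1) at (1.5,0) {$Y_1$};
\node (a2) at (3,0) {$A_2$};\node (y2) at (4.5,0) {$Y_2$};
\node (t) at (1.5,1) {$T$};\node (u) at (3,-1) {$U$};
\foreach \p/\q in {a1/y1,y1/a2,a2/y2,t/a1,t/a2,u/y1,u/y2} \draw[->] (\p)--(\q);
\draw[dotted] (5.5,1.2)--(5.5,-1.2);
\node (b2) at (6.5,0) {$A_2$};\node (z2) at (8,0) {$Y_2$};
\node (b1) at (9.5,0) {$A_1$};\node (z1) at (11,0) {$Y_1$};
\node (s) at (8,1) {$T$};\node (v) at (9.5,-1) {$U$};
\foreach \p/\q in {b2/z2,z2/b1,b1/z1,s/b1,s/b2,v/z1,v/z2} \draw[->] (\p)--(\q);
\end{tikzpicture}
\caption{Two treatments given in an unrecorded order.}\label{fig_loop}
\end{figure}

In this paper we give a \textit{necessary and sufficient criterion} for identifying causal effects in a mixture of DAGs (Theorem \ref{thm_main}). It shows that the effect in Figure \ref{fig_loop} is identifiable. More generally, observational data identify an effect in the mixture whenever they identify it in each DAG (Corollary \ref{cor_obs}). Experiments behave differently. They admit an obstruction that spans several DAGs and is NP-hard to detect (Corollary \ref{cor_hard}). They can also be combined with signs, so that small experiments determine the results of much larger ones (Corollary \ref{cor_tree}).

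Earlier work on mixtures of DAGs concerns conditional independence (CI) and graph discovery. \citet{Strobl19b} proposed a global Markov property, \citet{Saeed20} corrected it, and \citet{Strobl23} extended it to several mixing variables. \citet{Varici24} learn edges by CI tests under interventions. The closest identification result is that of \citet{Mokhtarian22}, who give a complete algorithm when the variables that select the graph are \textit{observed} and have no parents. \citet{Tikka19} give a sound calculus and an NP-hardness result for general context-specific independence, and \citet{Forre19} give a sound algorithm for cyclic equilibrium models. In a single DAG, \citet{Kekic25} combine small experiments by assuming an additive outcome, and \citet{Kivva26} study the incompleteness of do-calculus for more general inputs. We know of no earlier complete criterion when the graph of each sample is hidden.

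\section{Preliminaries}

This section fixes the model and recalls the answer for a single DAG. All variables have finitely many states.

\subsection{Graphical Terminology}

Our DAGs contain the observed variables $\bX$ together with hidden variables that have no parents. We write $\Pa_{\G}(\bS)$ for the set of \textit{observed} parents of members of $\bS$. For $\bS\subseteq\bW\subseteq\bX$, the set $\Anc_{\G}(\bS;\bW)$ consists of $\bS$ and every variable with a directed path to $\bS$ that stays inside $\bW$. Two observed variables are \textit{linked} when they share a hidden parent. The \textit{districts} of $\bW$ are the connected components of the links among the members of $\bW$.

Let $f_i$ be any conditional distribution of $X_i$ given its observed parents in a DAG. If $\bS\subseteq\bW$ and no member of $\bW\setminus\bS$ is a parent of $\bS$, then summing in reverse topological order gives
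\begin{equation}\label{eq_sum}
\sum_{x_{\bW\setminus\bS}}\ \prod_{X_i\in\bW}f_i=\prod_{X_i\in\bS}f_i .
\end{equation}

\subsection{Mother Graph}

We partition $\bX$ into \textit{blocks} $\bB_0,\bB_1,\dots,\bB_s$. For $j\ge1$, the block $\bB_j$ is the set of children of a hidden \textit{mixing variable} $T_j$. The possibly empty block $\bB_0$ holds the stationary variables. We allow any number of hidden \textit{confounders}, each with a specified set of children in $\bB_0$. A \textit{pattern} of a block assigns a set of observed parents, taken from any blocks, to each of its variables. The block $\bB_0$ has one pattern, and every other block has a non-empty list of patterns.

Choosing one pattern per block produces a \textit{sub-DAG}. The mixing variables will be independent, so every choice can occur, and we require every choice to be acyclic. The \textit{mother graph} $\cM$ is the collection of sub-DAGs. Their union may contain cycles within and between blocks. The setting of \citet{Strobl19b} has $s=1$ and no confounders. An ordinary DAG with hidden variables has $s=0$.

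A \textit{model} of $\cM$ consists of the following:
\begin{enumerate}
\item mutually independent hidden variables, with any finite numbers of states;
\item a pattern of $\bB_j$ for each value of $T_j$, where a pattern may serve many values or none;
\item for each $X_i$, a conditional distribution $f_i$ given its hidden parents and its observed parents in the selected pattern.
\end{enumerate}
For $\bS\subseteq\bX$ we define the \textit{kernel} $Q_{\bS}(x)=\mathbb{E}\prod_{X_i\in\bS}f_i$, where the expectation runs over the hidden variables and $x$ ranges over all values of $\bX$. The distribution under an intervention on $\bZ$ is $Q_{\bX\setminus\bZ}$. Independence of the hidden variables gives
\begin{equation}\label{eq_blocks}
Q_{\bS}=\prod_{j=0}^s Q_{\bS\cap\bB_j}.
\end{equation}
We require the observational distribution $Q_{\bX}$ of a model to be positive. Every kernel is then positive, because $Q_{\bS}\ge Q_{\bX}$.

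\subsection{Identifiability}

Fix disjoint sets $\bA,\bY\subseteq\bX$ and a non-empty family $\cZ$ of subsets of $\bX$. The \textit{data} of a model are the kernels $Q_{\bX\setminus\bZ}$ for $\bZ\in\cZ$. The empty set stands for observational data and need not belong to $\cZ$. The \textit{effect} is the function
\begin{equation}\nonumber
f(y\,|\,\Do(a))=\sum_x \one\{x_{\bA}=a,\ x_{\bY}=y\}\,Q_{\bX\setminus\bA}(x).
\end{equation}
It is \textit{identifiable in $\cM$} when any two models with the same data have the same effect. It is \textit{identifiable in a sub-DAG} when this holds for the models that use only that sub-DAG. The latter is the classical notion, and it can be decided in polynomial time:

\begin{lemma}[\citealp{Lee19,Kivva22}]\label{lem_gid}
The effect is identifiable in a DAG $\G$ if and only if, for every district $\bD$ of $\Anc_{\G}(\bY;\bX\setminus\bA)$, some $\bZ\in\cZ$ disjoint from $\bD$ has the following property. Starting from $\bW=\bX\setminus\bZ$, and repeatedly replacing $\bW$ by the district of $\Anc_{\G}(\bD;\bW)$ that contains $\bD$, we reach $\bW=\bD$.
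\end{lemma}

\section{New Definitions}

We need two tools. The first separates the blocks from each other, and the second combines experiments within a block.

In a single DAG, each factor in Equation \eqref{eq_blocks} is a product of conditional distributions taken along a topological order \citep{Tian02}. A mixture may have no such order, so we use a convex program instead.

\begin{definition}
Let $\bB$ be a block and $\bZ\subseteq\bX$. The \textit{block polytope} $\mathcal{K}(\bB,\bZ)$ is the convex hull of the products $\prod_{X_i\in\bB\setminus\bZ}g_i$, over all patterns of $\bB$ and all conditional distributions $g_i$ of $X_i$ given its observed parents in that pattern.
\end{definition}

\begin{lemma}\label{lem_sep}
In every model, $Q_{\bB\setminus\bZ}$ is the unique maximizer of $\sum_x Q_{\bX\setminus\bZ}(x)\log K(x)$ over $K\in\mathcal{K}(\bB,\bZ)$. Hence two models have the same data if and only if they have the same kernel $Q_{\bB\setminus\bZ}$ for every block $\bB$ and every $\bZ\in\cZ$.
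\end{lemma}
\begin{proof}
The kernel $Q_{\bB\setminus\bZ}$ lies in the polytope. For any $K$ in the polytope, $KQ_{\bX\setminus(\bB\cup\bZ)}$ is an average of products that each follow a sub-DAG. By Equation \eqref{eq_sum}, it sums to one over $x_{\bX\setminus\bZ}$ for every $x_{\bZ}$, and so does $Q_{\bX\setminus\bZ}$. The inequality $\log r\le r-1$ and Equation \eqref{eq_blocks} give
\begin{equation}\nonumber
\sum_x Q_{\bX\setminus\bZ}\log\frac{K}{Q_{\bB\setminus\bZ}}\le\sum_x\big(KQ_{\bX\setminus(\bB\cup\bZ)}-Q_{\bX\setminus\bZ}\big)=0 .
\end{equation}
Since $Q_{\bX\setminus\bZ}$ is positive, equality forces $K=Q_{\bB\setminus\bZ}$. The second claim now follows from Equation \eqref{eq_blocks}.
\end{proof}

\noindent \citet{Gill97} use the same kind of likelihood argument to separate a distribution from its coarsening mechanism.

The lemma also shows that nothing would change if we required every pattern to have positive probability. Take two models with equal data and different effects. With a small probability, let each $T_j$ take new values, one per pattern, at which its block is uniformly distributed. The data remain equal and the effects remain different.

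We turn to the second tool. Fix a block $\bB=\bB_j$ with $j\ge1$, and let $\bO=\bX\setminus(\bA\cup\bB)$. We consider pairs $(\bH,\bI)$ of \textit{outputs} $\bH\subseteq\bB\setminus\bA$ and \textit{inputs} $\bI\subseteq\bO$ of the block. For a sub-DAG $\G$, put
\begin{equation}\nonumber
\bN_{\G}=\Anc_{\G}\big((\bI\cup\bY)\cap\bO;\ \bO\big).
\end{equation}

\begin{definition}
The pair $(\bH,\bI)$ is \textit{active} if $\bH\ne\emptyset$ and, in some sub-DAG $\G$, every variable in $\bH\setminus\bY$ has a child in $\bN_{\G}$.
\end{definition}

\noindent Thus each output belongs to $\bY$, or it reaches $\bY$ or an input by a directed path through $\bO$.

\begin{definition}
A set $\bF$ with $\bH\subseteq\bF\subseteq\bB$ is a \textit{mixture forest} (m-forest) for $(\bH,\bI)$ if, in some sub-DAG, every variable in $(\bF\setminus\bH)\cup\bI$ has a child in $\bF$.
\end{definition}

\noindent Being an m-forest depends only on the patterns of $\bB$. Being active depends only on the patterns of the other blocks.

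\begin{definition}\label{def_hedge}
A \textit{mixture hedge} (m-hedge) in $\bB$ is an active pair together with real numbers $\lambda_{\bF}$, one for each of its m-forests, such that
\begin{equation}\nonumber
\sum_{\bF:\,\bF\cap\bZ=\emptyset}\lambda_{\bF}=0\quad\text{for every }\bZ\in\cZ,
\qquad\text{but}\qquad
\sum_{\bF:\,\bF\cap\bA=\emptyset}\lambda_{\bF}\ne0 .
\end{equation}
\end{definition}

\noindent For $\cZ=\{\emptyset\}$, an active pair carries an m-hedge exactly when one of its m-forests meets $\bA$ and another does not. This resembles the hedge of \citet{Shpitser06}. In general an m-hedge may need many m-forests from different sub-DAGs.

By linear algebra, an active pair carries no m-hedge if and only if there are \textit{weights} $w_{\bZ}$ with
\begin{equation}\label{eq_weights}
\sum_{\bZ\in\cZ}w_{\bZ}\,\one\{\bF\cap\bZ=\emptyset\}=\one\{\bF\cap\bA=\emptyset\}\quad\text{for every m-forest }\bF .
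\end{equation}
A set $\bZ$ that meets $\bH$ meets every m-forest, so we omit such sets from all sums over weights. The weights tell us how to combine the experiments. For $\bZ$ disjoint from $\bH$, let
\begin{equation}\nonumber
R_{\bZ}=\sum_{x_{\bB\setminus(\bZ\cup\bH)}}Q_{\bB\setminus\bZ},
\end{equation}
regarded as a function of $x$ that is constant in the summed coordinates. Let $\mathsf{E}_i$ average a function uniformly over $x_i$, and put $\Delta_{\bS}=\prod_{X_i\in\bS}(\mathrm{Id}-\mathsf{E}_i)$. This operator annihilates any function that is constant in some variable of $\bS$.

\begin{lemma}\label{lem_comb}
If the weights satisfy Equation \eqref{eq_weights}, then $\Delta_{\bI}R_{\bA}=\sum_{\bZ}w_{\bZ}\,\Delta_{\bI}R_{\bZ}$ in every model.
\end{lemma}
\begin{proof}
Both sides are averages over $T_j$, so we may fix a value of $T_j$ and its pattern. Write $\sigma(\bZ)=\Anc(\bH;\bB\setminus\bZ)$. Equation \eqref{eq_sum} gives $R_{\bZ}=r_{\sigma(\bZ)}$, where $r_{\bS}=\sum_{x_{\bS\setminus\bH}}\prod_{X_i\in\bS}f_i$. Moreover, $\Delta_{\bI}r_{\bS}=0$ unless $\bI\subseteq\Pa(\bS)$. It therefore suffices to prove
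\begin{equation}\label{eq_class}
\sum_{\bZ}w_{\bZ}\,\one\{\sigma(\bZ)=\bS\}=\one\{\sigma(\bA)=\bS\}
\end{equation}
for every value $\bS$ of $\sigma$ with $\bI\subseteq\Pa(\bS)$.

Let $\partial\bS=(\Pa(\bS)\cap\bB)\setminus\bS$. Every member of $\bS$ reaches $\bH$ inside $\bS$, and any path within $\bB$ that enters $\bS$ does so from $\partial\bS$. Hence $\sigma(\bZ)=\bS$ if and only if $\bZ$ avoids $\bS$ and contains $\partial\bS$. By inclusion and exclusion,
\begin{equation}\nonumber
\one\{\sigma(\bZ)=\bS\}=\sum_{\bJ\subseteq\partial\bS}(-1)^{|\bJ|}\,\one\{(\bS\cup\bJ)\cap\bZ=\emptyset\},
\end{equation}
and the same holds with $\bA$ in place of $\bZ$. Every variable in $(\bS\setminus\bH)\cup\bJ\cup\bI$ has a child in $\bS$, so each set $\bS\cup\bJ$ is an m-forest. Applying Equation \eqref{eq_weights} term by term proves Equation \eqref{eq_class}.
\end{proof}

\section{Main Result}

We now show that the m-hedge is the only obstruction that mixing adds to those of a single DAG.

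\begin{theorem}[Identification Criterion]\label{thm_main}
The effect of $\bA$ on $\bY$ is identifiable from $\cZ$ in $\cM$ if and only if both of the following hold:
\begin{enumerate}
\item it is identifiable from $\cZ$ in every sub-DAG of $\cM$;
\item none of the blocks $\bB_1,\dots,\bB_s$ contains an m-hedge.
\end{enumerate}
When $\bB_0=\emptyset$, the second condition alone is necessary and sufficient.
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Take two models with the same data. We turn the first into the second one block at a time, each time replacing the mechanisms of the block and the distribution of its hidden parents. Every intermediate object is a model, because all combinations of patterns are sub-DAGs and all block kernels are positive. By Lemma \ref{lem_sep}, every intermediate model has the same data. We may therefore assume that the two models differ in a single block $\bB$ and agree on $Q_{\bB\setminus\bZ}$ for all $\bZ\in\cZ$. There are two cases.

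\begin{enumerate}
\item $\bB=\bB_0$. Fix values $t=(t_1,\dots,t_s)$ of the mixing variables, and let $\G$ be the sub-DAG that they select. In both models, hold the mixing variables at $t$, and replace each mechanism outside $\bB_0$ by its mixture with a uniform distribution of weight $\eta>0$. This gives two models of $\G$, both positive. They have the same data by Equation \eqref{eq_blocks}, so their effects agree by the first condition. Letting $\eta\to0$ and averaging over $t$ shows that the original effects agree. This is our only use of the first condition.

\item $\bB=\bB_j$ with $j\ge1$. Write $\langle g,h\rangle=\sum_x g(x)h(x)$. The effect equals $\langle V,Q_{\bB\setminus\bA}\rangle$, where
\begin{equation}\nonumber
V=\one\{x_{\bA}=a,\ x_{\bY}=y\}\,Q_{\bO}
\end{equation}
is common to the two models. For $\bH\subseteq\bB\setminus\bA$ and $\bI\subseteq\bO$, define
\begin{equation}\nonumber
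\Pi_{\bH,\bI}=\Delta_{\bH\cup\bI}\prod_{X_i\notin\bA\cup\bH\cup\bI}\mathsf{E}_i .
\end{equation}
These are orthogonal projections that sum to the identity, so
\begin{equation}\nonumber
f(y\,|\,\Do(a))=\sum_{\bH,\bI}\big\langle\Pi_{\bH,\bI}V,\ \Pi_{\bH,\bI}Q_{\bB\setminus\bA}\big\rangle .
\end{equation}
The projection averages over $\bB\setminus(\bA\cup\bH)$. Thus $\Pi_{\bH,\bI}Q_{\bB\setminus\bA}$ equals $\Pi_{\bH,\bI}\Delta_{\bI}R_{\bA}$ divided by the number of states of that set. We show that each term of the sum is the same in the two models.
\begin{enumerate}
\item $\bH=\emptyset$. Then $R_{\bA}=1$ in both models.

\item $(\bH,\bI)$ is active. The second condition provides weights. Lemma \ref{lem_comb} then expresses $\Delta_{\bI}R_{\bA}$ through the kernels $Q_{\bB\setminus\bZ}$ with $\bZ\in\cZ$, on which the models agree.

\item $\bH\ne\emptyset$ and $(\bH,\bI)$ is not active. We claim that $\Pi_{\bH,\bI}V=0$. By linearity, we may fix the hidden variables and hence a sub-DAG $\G$. The set $\bO\setminus\bN_{\G}$ contains no member of $\bI\cup\bY$ and no parent of $\bN_{\G}$. The projection averages over this set, and by Equation \eqref{eq_sum} the average of $V$ is a constant multiple of
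\begin{equation}\nonumber
\one\{x_{\bA}=a,\ x_{\bY}=y\}\prod_{X_i\in\bN_{\G}}f_i .
\end{equation}
Since the pair is not active, some variable in $\bH\setminus\bY$ has no child in $\bN_{\G}$. The displayed function is constant in that variable, so $\Delta_{\bH}$ annihilates it.
\end{enumerate}
\end{enumerate}
The two effects therefore agree.

\medskip
\textit{Necessity.} A model of a sub-DAG is a model of $\cM$, so the first condition is necessary. Suppose next that $\bB=\bB_j$ contains an m-hedge with active pair $(\bH,\bI)$, scaled so that $\sum_{\bF}|\lambda_{\bF}|=1/2$. We build two models, indexed by $+$ and $-$, with equal data and different effects. All observed variables take values in $\{-1,1\}$, and $\chi_{\bS}$ denotes $\prod_{X_i\in\bS}x_i$.

We begin with the block $\bB$. For each m-forest $\bF$, fix a pattern that witnesses it, and fix a child $c_{\bF}(X_k)\in\bF$ of each $X_k\in(\bF\setminus\bH)\cup\bI$ in that pattern. With probability $|\lambda_{\bF}|$, the variable $T_j$ selects $\bF$ and its pattern, together with signs $(\varepsilon_i)_{X_i\in\bB}$ drawn uniformly subject to $\prod_{X_i\in\bF}\varepsilon_i=\pm\operatorname{sign}(\lambda_{\bF})$. The variables in $\bB$ then obey
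\begin{equation}\nonumber
X_i=\varepsilon_i\prod_{X_k:\,c_{\bF}(X_k)=X_i}X_k .
\end{equation}
With the remaining probability $1/2$, the variables in $\bB$ are independent fair signs.

Given $\bF$, the kernel of $\bB\setminus\bZ$ is the probability that $\varepsilon_i=x_i\prod_{c_{\bF}(X_k)=X_i}x_k$ for all $X_i\in\bB\setminus\bZ$. If $\bZ$ meets $\bF$, then these signs are independent and fair. Otherwise the constraint applies to them, and the product of their required values over $\bF$ is $\chi_{\bF}\chi_{\bF\setminus\bH}\chi_{\bI}=\chi_{\bH\cup\bI}$. Hence, for every $\bZ\subseteq\bX$,
\begin{equation}\label{eq_parity}
Q^{\pm}_{\bB\setminus\bZ}=2^{-|\bB\setminus\bZ|}\Big(1\pm\chi_{\bH\cup\bI}\sum_{\bF:\,\bF\cap\bZ=\emptyset}\lambda_{\bF}\Big).
\end{equation}
These kernels are positive. By Definition \ref{def_hedge}, they coincide for $\bZ\in\cZ$, and for $\bZ=\bA$ they differ by a non-zero multiple of $\chi_{\bH\cup\bI}$.

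It remains to make this difference visible in $\bY$. Let $\G$ witness that the pair is active, and let all other blocks use their patterns in $\G$. Put $\bN=\bN_{\G}$ and $\bN_0=(\bI\cup\bY)\cap\bO$. Choose a child $c(X_k)\in\bN$ of each $X_k\in(\bN\setminus\bN_0)\cup(\bH\setminus\bY)$. In both models set
\begin{equation}\nonumber
f_i=\frac12\Big(1+\rho\,x_i\prod_{X_k:\,c(X_k)=X_i}x_k\Big)\quad\text{for }X_i\in\bN,
\end{equation}
with $0<\rho<1$, and let all remaining variables be fair signs. Both models are positive, and their data agree by Equation \eqref{eq_blocks}.

Let $\bY'=(\bN_0\setminus\bI)\cup(\bH\cap\bY)$, which is a subset of $\bY$. Under $\Do(a)$, the two expectations of $\chi_{\bY'}$ differ by a non-zero multiple of
\begin{equation}\nonumber
\sum_{x:\,x_{\bA}=a}\chi_{\bY'}\,\chi_{\bH\cup\bI}\prod_{X_i\in\bN}2f_i .
\end{equation}
This is a polynomial in $\rho$. Each $x$ contributes $\chi_{\bY'}\chi_{\bH\cup\bI}\chi_{\bN}\chi_{\bN\setminus\bN_0}\chi_{\bH\setminus\bY}=1$ to the coefficient of $\rho^{|\bN|}$. The polynomial is therefore non-zero at some $\rho\in(0,1)$, and there the two effects differ.
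\end{proof}

\noindent Both conditions refer only to the graphs and to the sets $\bA$, $\bY$ and $\cZ$. Equation \eqref{eq_parity} explains why we cannot check the sub-DAGs one at a time. All m-forests of a pair leave the same trace $\chi_{\bH\cup\bI}$ in the data, so m-forests from different sub-DAGs can cancel each other.

\section{Consequences}

We first show that observational data never suffer from this cancellation.

\begin{corollary}\label{cor_obs}
If $\cZ=\{\emptyset\}$, then an effect is identifiable in $\cM$ if and only if it is identifiable in every sub-DAG of $\cM$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm_main}, it suffices to show that an m-hedge in a block $\bB$ makes the effect unidentifiable in some sub-DAG. The numbers $\lambda_{\bF}$ sum to zero, but those with $\bF\cap\bA=\emptyset$ do not. Hence some m-forest $\bF$ meets $\bA$. Let $\G$ combine the pattern of $\bB$ that witnesses $\bF$ with the patterns of the other blocks that witness activity.

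In $\G$, each variable of $(\bF\setminus\bH)\cup\bI$ has a child in $\bF$. Each other variable of $(\bF\cup\bN_{\G})\setminus\bY$ has a child in $\bN_{\G}$. Start in $\bF\cap\bA$ and follow these children. By acyclicity we arrive at $\bY$. The last member $A$ of $\bA$ on this path lies in $\bF\setminus\bH$, so its successor lies in $\bB$ and in $\Anc_{\G}(\bY;\bX\setminus\bA)$. Let $\bD$ be the district of the latter set that contains the successor. Then $A$ is a parent of $\bD$ and is linked to $\bD$, so the procedure in Lemma \ref{lem_gid} never removes $A$.
\end{proof}

\noindent Identifiability from observational data can thus be decided in time polynomial in the total size of the sub-DAGs. For general $\cZ$, Theorem \ref{thm_main} asks us to inspect exponentially many pairs. No criterion can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$:

\begin{corollary}\label{cor_hard}
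Given $\cM$, $\cZ$, $\bA$ and $\bY$, deciding whether the effect is identifiable is coNP-complete. It remains so with one mixing variable, no confounders and $|\bY|=1$.
\end{corollary}
\begin{proof}
A failure of the first condition is certified by a sub-DAG and checked with Lemma \ref{lem_gid}. If the system \eqref{eq_weights} has no solution, then some $|\cZ|+1$ or fewer of its equations already have none. The active pair, these m-forests and their witnessing sub-DAGs certify a failure of the second condition. The problem is therefore in coNP.

For hardness, take a CNF formula in $n\ge2$ Boolean variables. Create $Y$, a set $\bA=\{A_1,\dots,A_n\}$, and an edge $H_\ell\rightarrow I_\ell$ between two new variables for each literal $\ell$. The $I_\ell$ form $\bB_0$, and all other variables form $\bB_1$. Each literal $\ell$ of the $i$th Boolean variable gives a pattern of $\bB_1$. In it, the parents of $Y$ are $A_i$ and all $I_{\ell'}$ with $\ell'\ne\neg\ell$, and no other member of $\bB_1$ has an observed parent. The family $\cZ$ consists of the sets $\bA\setminus\{A_i\}$ and of one set $\bA\cup\{H_\ell:\ell\in C\}$ for each clause $C$. In any sub-DAG only one $A_i$ is an ancestor of $Y$, and an experiment $\bA\setminus\{A_{i'}\}$ with $i'\ne i$ gives the effect. So the first condition holds.

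Suppose that $(\bH,\bI)$ carries an m-hedge. Activity means that $H_\ell\in\bH$ implies $I_\ell\in\bI$. If $Y\notin\bH$, then $\bI\ne\emptyset$, so any m-forest would contain the childless variable $Y$ outside $\bH$, which is impossible. Thus $Y\in\bH$, and the only possible m-forests are $\bH$ and the sets $\bH\cup\{A_i\}$. Only $\bH$ avoids $\bA$, so $\lambda_{\bH}\ne0$. The equation for $\bA\setminus\{A_i\}$ forces $\bH\cup\{A_i\}$ to be an m-forest. Hence $\bI$ does not contain the variables of both literals of the $i$th Boolean variable. The equation for a clause $C$ forces $H_\ell\in\bH$, and so $I_\ell\in\bI$, for some $\ell\in C$. The literals indexing $\bI$ are therefore consistent and satisfy every clause.

Conversely, given a satisfying assignment, let $\bI$ contain the $I_\ell$ of the true literals and let $\bH=\{Y\}\cup\Pa(\bI)$. Then $\lambda_{\bH}=1$ and $\lambda_{\bH\cup\{A_i\}}=-1$ define an m-hedge. The effect is thus identifiable exactly when the formula is unsatisfiable.
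\end{proof}

The criterion also answers questions of experimental design. Call a sub-DAG a \textit{tree} if each variable has at most one observed parent. Let $\cZ_k$ contain all subsets of $\bX$ with at most $k$ members, and let $b_k=\binom{k+1}{\lfloor(k+1)/2\rfloor}$.

\begin{corollary}\label{cor_tree}
If $\cM$ consists of $q<b_k$ trees, then $\cZ_k$ identifies the effect of every set $\bA$ on every single variable $Y$. This fails for some mother graph with $b_k$ trees.
\end{corollary}
\begin{proof}
Merge all hidden variables into one mixing variable whose block is $\bX$. This only enlarges the set of models. The only active pair is then $(\{Y\},\emptyset)$. The m-forests witnessed by one tree are the vertex sets of its directed paths into $Y$, so they are nested.

Suppose that an m-hedge exists, and put $g(\bZ)=\sum_{\bF\cap\bZ=\emptyset}\lambda_{\bF}$. We use an argument of \citet{Frankl83}. Let $\bZ^*$ be a minimal set with $g(\bZ^*)\ne0$. Its size $m$ is at least $k+1$. For every $\bJ\subseteq\bZ^*$, inclusion and exclusion together with minimality give
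\begin{equation}\nonumber
\sum_{\bF:\,\bF\cap\bZ^*=\bJ}\lambda_{\bF}=\sum_{\bJ'\subseteq\bJ}(-1)^{|\bJ'|}g\big((\bZ^*\setminus\bJ)\cup\bJ'\big)=(-1)^{|\bJ|}g(\bZ^*)\ne0 .
\end{equation}
Every subset of $\bZ^*$ therefore has the form $\bF\cap\bZ^*$. One tree supplies at most one such subset of size $\lfloor m/2\rfloor$, so $q\ge\binom{m}{\lfloor m/2\rfloor}\ge b_k$. Theorem \ref{thm_main} now gives the first claim.

For the second, let $|\bA|=k+1$ and let $\bA\cup\{Y\}$ be one block. The subsets of $\bA$ can be covered by $b_k$ maximal chains \citep{deBruijn51}. Each chain orders $\bA$, and we take the directed path into $Y$ that places earlier variables closer to $Y$. Every set $\bJ\cup\{Y\}$ with $\bJ\subseteq\bA$ is then an m-forest. The numbers $\lambda_{\bJ\cup\{Y\}}=(-1)^{|\bJ|}$ form an m-hedge, because no member of $\cZ_k$ contains $\bA$.
\end{proof}

\noindent The worst-case experiment size is thus $\log_2q+\frac12\log_2\log_2q+O(1)$, whatever the number of variables. The trees need not be known. Any two mixtures of $q$ trees are models of the one-block mother graph that lists all of their trees, so $2q<b_k$ suffices. In particular, these experiments determine the effect of $\bX\setminus\{Y\}$ on $Y$. Under the faithfulness assumption of \citet{Varici24}, this effect reveals every edge into $Y$. Their Theorem 2 shows that CI tests on an interventional distribution can require an intervention on $q+1$ variables for that task. Combining many experiments lowers the size exponentially.

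\section{Examples}

We illustrate the two tools in turn. First let $A_1$, $A_2$ and $Y$ be children of one mixing variable, with $\bA=\{A_1,A_2\}$ and $\cZ=\{\emptyset,\{A_1\},\{A_2\}\}$. Consider two mother graphs:
\begin{equation}\nonumber
\begin{array}{lll}
\cM_1: & A_2\leftarrow A_1\rightarrow Y, & \quad A_1\leftarrow A_2\rightarrow Y;\\[2pt]
\cM_2: & A_2\rightarrow A_1\rightarrow Y, & \quad A_1\rightarrow A_2\rightarrow Y.
\end{array}
\end{equation}
The m-forests of $\cM_1$ are $\{Y\}$, $\{A_1,Y\}$ and $\{A_2,Y\}$. The weights $(-1,1,1)$ solve Equation \eqref{eq_weights}, and Lemma \ref{lem_comb} gives
\begin{equation}\nonumber
f(y\,|\,\Do(a_1,a_2))=f(y\,|\,\Do(a_1))+f(y\,|\,\Do(a_2))-f(y).
\end{equation}
In $\cM_2$, the set $\{A_1,A_2,Y\}$ is a fourth m-forest, and $\lambda=(1,-1,-1,1)$ is an m-hedge. The effect is not identifiable there, although it is identifiable in each sub-DAG. Notice that $\cM_1$ and $\cM_2$ have the same union. The pooled cyclic graph therefore cannot decide identifiability.

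We next return to Figure \ref{fig_loop}, where $\bB_0=\{Y_1,Y_2\}$ and $\bB_1=\{A_1,A_2\}$. Here $f(y_1|\Do(a_1))=\sum_{y_2}Q_{\bB_0}$, which Lemma \ref{lem_sep} recovers from observational data. No closed formula can replace the convex program. Our construction embeds the likelihood of a $2\times2$ table with data missing at random, whose equations have degree five \citep{Hosten07}.

\begin{proposition}
Let $A_i\in\{0,1\}$ and $Y_i\in\{-1,1\}$. The distribution
\begin{equation}\nonumber
f(a,y)=\tfrac1{16}\big[1+\tfrac27\,a_2y_2(2-4a_1+a_1y_1)\big]
\end{equation}
arises from a model of Figure \ref{fig_loop}. Its identified effect $\mathbb{E}[Y_1|\Do(A_1=1)]$ cannot be expressed by radicals over $\mathbb{Q}$.
\end{proposition}
\begin{proof}
The polynomial $P(\theta)=3825\theta^5-72\theta^4-1604\theta^3+72\theta^2+160\theta-16$ changes sign on $(0.10,0.11)$. Let $\theta_1$ be a root in this interval, let $v=(2+4\theta_1)/7$ and $\delta=2-9\theta_1^2$, and define
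\begin{equation}\nonumber
\theta_2=-\frac{\theta_1v}{\delta},\qquad \gamma=v-7\theta_1\theta_2,\qquad
\kappa_1=\frac{\theta_1}{1-\theta_1^2},\qquad \kappa_2=\frac{\theta_2-4/7}{1-\theta_2^2}.
\end{equation}
Substitution gives $\gamma=2(1-\theta_1^2)v/\delta$ and $(1-\theta_2^2)(\kappa_2\gamma+2\theta_1)=2P(\theta_1)/(49\delta^2)$. Hence
\begin{equation}\label{eq_kappa}
\kappa_1\gamma=-2\theta_2,\qquad\kappa_2\gamma=-2\theta_1 .
\end{equation}
We also have $|\theta_2|<0.03$, $|\gamma|<0.4$, $|\kappa_1|<0.12$ and $|\kappa_2|<0.61$, so the probabilities below are valid.

Let $U=(U_1,U_2)$ be a pair of signs with means $\theta_1,\theta_2$ and covariance $\gamma$. Set $Y_i=U_i$ if $A_i=1$, and let $Y_i$ be a fair sign otherwise. The effect is then $\theta_1$. Let $T$ choose the left sub-DAG with probability $1/4$, and let it also carry a fair coin that sets the first treatment. The second treatment equals one with probability $\frac12+2\kappa_1a_1(y_1-\theta_1)$ on the left, and with probability $\frac12+\frac23\kappa_2a_2(y_2-\theta_2)$ on the right. With $L_i=\kappa_i(y_i-\theta_i)$, the values of $4Q_{\bB_1}$ at $a=(0,0),(1,0),(0,1),(1,1)$ are
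\begin{equation}\nonumber
1,\qquad 1-L_1,\qquad 1-L_2,\qquad 1+L_1+L_2 .
\end{equation}
Since $(1+\theta_iy_i)(y_i-\theta_i)=(1-\theta_i^2)y_i$, the first three values of $16Q_{\bB_0}Q_{\bB_1}$ are $1$, $1$ and $1+\frac47y_2$. At $a=(1,1)$, the function $4Q_{\bB_0}Q_{\bB_1}$ sums to one over $y$. By Equation \eqref{eq_kappa}, its moments of $y_1$, $y_2$ and $y_1y_2$ are
\begin{equation}\nonumber
2\theta_1+\kappa_2\gamma=0,\qquad 2\theta_2-\tfrac47+\kappa_1\gamma=-\tfrac47,\qquad \gamma+7\theta_1\theta_2-\tfrac47\theta_1=\tfrac27 .
\end{equation}
The model therefore has the stated distribution.

Finally, $2/\theta_1$ is a root of $u^5-20u^4-18u^3+802u^2+72u-7650$. This polynomial is irreducible by Eisenstein's criterion at $2$. Modulo $5$ it equals $u(u-2)(u^3+2u^2+u+4)$, and the cubic has no root. By Dedekind's theorem, its Galois group contains a $3$-cycle. A transitive subgroup of the symmetric group on five letters with a $3$-cycle contains the alternating group, and so is not solvable.
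\end{proof}

\noindent A derivation by do-calculus ends in sums, products and quotients of observed probabilities, so it would return a rational number here. Do-calculus is thus incomplete for a mixture of DAGs, even with four binary variables and a positive observational distribution.

\section{Conclusion}

We characterized the causal effects that a mixture of DAGs identifies from any collection of observational and experimental distributions. The proof adds two operations to those of a single DAG. A convex program separates blocks that lie on a common cycle, and signed weights combine experiments within a block. When the weights do not exist, the m-hedge yields two binary models with the same data and different effects.

The theorem has two limits. It assumes finite state spaces, and it assumes that no hidden variable has children in two blocks. The second assumption always holds in the setting of \citet{Strobl19b}. When it fails, we can merge the affected blocks and their hidden parents. This enlarges the set of models, so Theorem \ref{thm_main} still gives a sufficient condition. A necessary and sufficient condition for that case remains open.

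\begin{thebibliography}{99}

\bibitem[de Bruijn et~al.(1951)]{deBruijn51}
N.~G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Archief voor Wiskunde}, 23:191--193, 1951.

\bibitem[Forr\'e and Mooij(2019)]{Forre19}
P. Forr\'e and J.~M. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. In \emph{UAI}, 2019.

\bibitem[Frankl and Pach(1983)]{Frankl83}
P. Frankl and J. Pach. On the number of sets in a null $t$-design. \emph{European Journal of Combinatorics}, 4:21--23, 1983.

\bibitem[Gill et~al.(1997)]{Gill97}
R.~D. Gill, M.~J. van der Laan, and J.~M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 1997.

\bibitem[Ho\c{s}ten and Sullivant(2007)]{Hosten07}
S. Ho\c{s}ten and S. Sullivant. The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935, 2007.

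\bibitem[Huang and Valtorta(2006)]{Huang06}
Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In \emph{UAI}, 2006.

\bibitem[Keki\'c et~al.(2025)]{Kekic25}
A. Keki\'c, S.~H. Garrido Mejia, and B. Sch\"olkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

\bibitem[Kivva et~al.(2022)]{Kivva22}
Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In \emph{UAI}, 2022.

\bibitem[Kivva et~al.(2026)]{Kivva26}
Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

\bibitem[Lee et~al.(2019)]{Lee19}
S. Lee, J.~D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In \emph{UAI}, 2019.

\bibitem[Mokhtarian et~al.(2022)]{Mokhtarian22}
E. Mokhtarian, F. Jamshidi, J. Etesami, and N. Kiyavash. Causal effect identification with context-specific independence relations of control variables. In \emph{AISTATS}, 2022.

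\bibitem[Saeed et~al.(2020)]{Saeed20}
B. Saeed, S. Panigrahi, and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In \emph{ICML}, 2020.

\bibitem[Shpitser and Pearl(2006)]{Shpitser06}
I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}, 2006.

\bibitem[Spirtes(1994)]{Spirtes94}
P. Spirtes. Conditional independence properties in directed cyclic graphical models for feedback. Technical report, Carnegie Mellon University, 1994.

\bibitem[Strobl(2019a)]{Strobl19a}
E.~V. Strobl. Improved causal discovery from longitudinal data using a mixture of DAGs. \emph{Proceedings of Machine Learning Research}, 104:100--133, 2019.

\bibitem[Strobl(2019b)]{Strobl19b}
E.~V. Strobl. The global Markov property for a mixture of DAGs. arXiv preprint, September 2019.

\bibitem[Strobl(2023)]{Strobl23}
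E.~V. Strobl. Causal discovery with a mixture of DAGs. \emph{Machine Learning}, 112, 2023.

\bibitem[Tian and Pearl(2002)]{Tian02}
J. Tian and J. Pearl. A general identification condition for causal effects. In \emph{AAAI}, 2002.

\bibitem[Tikka et~al.(2019)]{Tikka19}
S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. In \emph{NeurIPS}, 2019.

\bibitem[Var{\i}c{\i} et~al.(2024)]{Varici24}
B. Var{\i}c{\i}, D.~A. Katz, D. Wei, P. Sattigeri, and A. Tajer. Interventional causal discovery in a mixture of DAGs. In \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
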